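# The Minimax Regret of Decentralized Online Convex Programming with Local Information

Claude

*Autonomous unpublished manuscript*

*Abstract*— **A team of agents on a graph faces an arbitrary sequence of convex pairwise costs and a fixed convex pairwise regularizer. Each agent controls one coordinate and observes past decisions and costs within distance $r$. For the chain, Raginsky, Kiarashi and Willett obtained $O(\sqrt T)$ regret over $T$ rounds with $r$ of order $T^{3/2}\log T$. We determine the minimax regret of their problem, up to absolute constants, for all values of the parameters. On a long chain with $L$-Lipschitz costs and $M$-Lipschitz regularizers, it has order $\min\{LT,\ L\sqrt T+\sqrt{LMT/r}\}$. The radius needed to match a centralized team is therefore of order $M/L$, with no growth in the horizon. For $M$-smooth regularizers the last term becomes $(L^2MT/r^2)^{1/3}$, and we also settle all intermediate Hölder classes. The strategies are deterministic, and the upper bounds hold on every graph with constants independent of its size and degrees.**

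## I. Introduction

Suppose that every node of a large network must repeatedly choose an operating point, such as an output level or an estimate. Some of the resulting costs change unpredictably and become known only after the choices are made. Others are permanent, such as a penalty for disagreeing with a neighbor. If each node can watch only a small part of the network, how much does the team lose?

Raginsky, Kiarashi and Willett [1] formalized this question in terms of regret. They placed $n$ agents on a chain, with $L$-Lipschitz time-varying costs and $M$-Lipschitz fixed regularizers on the links. Their main theorem gives a randomized, translation-invariant strategy with $O(\sqrt T)$ regret, provided that each agent sees to a distance $r$ of order at least $T^{3/2}\log T$. The implied constant depends on both $L$ and $M$.

Two benchmarks follow directly from standard results:

- *Radius one.* On a cube, projected subgradient descent [2] acts coordinate by coordinate. Applied to the sum of cost and regularizer, it needs only $r=1$ and has regret $O((L+M)\sqrt T)$. We claim no novelty for this observation.
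- *Unlimited radius.* Centralized composite methods [3], [4] have regret $O(L\sqrt T)$, however large $M$ is.

The price of local information thus lies in the interplay between the radius and the strength of the regularizer. We determine this price in two settings.

(1) When the regularizer is known to the whole team, as in the definition of minimax regret in [1], we prove matching upper and lower bounds for all $n,r,T,L,M$ and every Hölder exponent of the regularizer. Already for $r=1$ and $M\gg L$, the bound $M\sqrt T$ improves to $\sqrt{LMT}$.

(2) When each agent knows only nearby regularizers, we give a translation-invariant strategy that pays an additional start-up cost. We show that on long chains this cost is necessary, except possibly for a factor $\sqrt{\log T}$ in the nonsmooth case.

Both upper bounds hold on arbitrary graphs, an extension left for future work in [1].

### A. Related work

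The information structure of [1] comes from the single-stage problem of Rusmevichientong and Van Roy [5]. Lee, Nedić and Raginsky [6] later obtained $O(\sqrt T)$ team regret with nearest-neighbor messages for general smooth objectives. Their constants grow polynomially in $n$ and depend on a spectral gap. Lin *et al.* [7] and Bhuyan *et al.* [8] also study spatially coupled agents, but they bound competitive ratios for strongly convex costs that are revealed before the decision.

In the consensus model, every agent chooses a full decision vector and is charged the global cost. Wan *et al.* [9] found the optimal dependence of the regret on the spectral gap up to logarithms, and Yang *et al.* [10] extended this to compressed messages. Our main lower bound borrows the device of repeating a random cost while news of it is in transit, used in [9] and rooted in delayed prediction [11]. The difference here is that agents may disagree at a finite price, so the relevant delay is set by the regularizer.

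Analyses of inexact online proximal methods, such as [12], bound performance in terms of the errors of the individual proximal steps. We do not bound those errors, and instead prove a proximal inequality amortized over time. Several ingredients are known. We use smoothing [13], [14] and the accelerated step of Auslender and Teboulle [15]. The closest algorithmic precedent is the offline sliding method of Lan and Ouyang [16], which also runs warm-started accelerated iterations on proximal subproblems. Conveying information through decisions goes back to Witsenhausen [17].

### B. Notation

We write $[k]=\{1,\dots,k\}$, and use $\wedge$ and $\vee$ for minimum and maximum. The Euclidean norm and inner product on $\mathbb R^2$ are $|p|$ and $p\cdot q$. The relation $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ means $a\lesssim b\lesssim a$. The map $\operatorname{clip}$ truncates each coordinate to $[0,1]$.

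## II. The model

The agents are the vertices of a connected graph on $[n]$, $n\ge2$, with edge set $E$ and diameter $\Delta$. Agent $i$ controls coordinate $i$ of a point $u\in\mathsf U=[0,1]^n$. Orient the edges arbitrarily and write $u_e=(u_i,u_j)$ for $e=(i,j)$. With $N=|E|+1$, the cost in round $t$ and the regularizer are

$$f_t(u)=\frac1N\sum_{e\in E}f_{e,t}(u_e),\qquad \varphi(u)=\frac1N\sum_{e\in E}\varphi_e(u_e).$$

Each $f_{e,t}$ is convex and $L$-Lipschitz on $[0,1]^2$, and each $\varphi_e$ is convex. On the *chain*, whose $i$th edge is $(i,i+1)$, we have $N=n$ and recover the costs of [1].

### A. Decentralized online convex programming

**Definition 1.** *Fix an integer $r\ge1$, and let $E_i$ be the set of edges with an endpoint within distance $r-1$ of $i$. Under the $r$-local information structure, agent $i$ observes the past decisions of the agents within distance $r$ and the past costs on $E_i$.*

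In round $t$, the agents simultaneously choose the coordinates of $u_t\in\mathsf U$, and the team pays $f_t(u_t)+\varphi(u_t)$. The regret of a strategy $\gamma$ against $f^T=(f_1,\dots,f_T)$ is

$$R_T(\gamma,\varphi,f^T)=\mathbb E\sum_{t=1}^T[f_t(u_t)+\varphi(u_t)]-\min_{u\in\mathsf U}\sum_{t=1}^T[f_t(u)+\varphi(u)].$$

In [1], agent $i$ also sees the edge $(i+r,i+r+1)$ and shares random variables with nearby agents. Our upper bounds use neither resource. Our lower bounds allow both. They even allow global shared randomness, and arbitrary messages over distance $r$ after each round. The results therefore apply to the model of [1] as stated there.

### B. A norm adapted to the network

We equip $\mathbb R^n$ with the inner product

$$\langle u,v\rangle=\frac1N\sum_e u_e\cdot v_e=\frac1N\sum_i\deg(i)\,u_iv_i$$

and its norm $\|\cdot\|$. Then $\|u-v\|^2\le2$ on $\mathsf U$, and the projection onto $\mathsf U$ is $\operatorname{clip}$.

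Given vectors $p_e\in\mathbb R^2$, let $(Sp)_i$ be the average, over the edges $e$ at $i$, of the component of $p_e$ belonging to $i$. Then $\langle Sp,v\rangle=N^{-1}\sum_ep_e\cdot v_e$, so $\|Sp\|\le\max_e|p_e|$ by Cauchy–Schwarz. Thus $S$ turns edge subgradients into a subgradient for this inner product.

Let $g_t(u)$ be the result of applying $S$ to the least-norm subgradients of the $f_{e,t}$ at $u_e$. For $u,v\in\mathsf U$,

$$f_t(u)-f_t(v)\le\langle g_t(u),u-v\rangle,\qquad\|g_t(u)\|\le L.\tag{1}$$

Coordinate $i$ of $g_t(u)$ involves only the edges at $i$.

## III. Problem formulation and main results

**Definition 2.** *Let $M>0$. The class $\Phi_0(M)$ consists of the regularizers whose terms $\varphi_e$ are convex and $M$-Lipschitz on $\mathbb R^2$. For $0<\nu\le1$, the class $\Phi_\nu(M)$ consists of those whose terms are convex and differentiable on $\mathbb R^2$, with $|\nabla\varphi_e(p)-\nabla\varphi_e(q)|\le M|p-q|^\nu$.*

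A convex $M$-Lipschitz function on the square extends to one on the plane, so $\Phi_0(M)$ is the class treated in [1]. The minimax regret is

$$R_T^*=\sup_{\varphi\in\Phi_\nu(M)}\ \inf_\gamma\ \sup_{f^T}R_T(\gamma,\varphi,f^T),$$

where $\gamma$ ranges over $r$-local strategies, which may depend on the graph and on all of $\varphi$. We also consider a more restrictive class.

**Definition 3.** *A strategy is* translation-invariant *if agent $i$ uses the graph and the regularizer only through $E_i$ and $(\varphi_e)_{e\in E_i}$, and all agents apply the same rule to what they see.*

On the chain, this gives the invariance required in [1]. Nearby regularizers count among the arguments of the rule, as they do in the strategy constructed there.

Both results are expressed through the *coupling length*

$$\ell=(M/L)^{2/(2+\nu)}\,(rT)^{-\nu/(2+\nu)},\tag{2}$$

which equals $M/L$ when $\nu=0$.

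**Theorem 1.** *On the chain, for all $n\ge2$, $r,T\ge1$, $L,M>0$ and $\nu\in[0,1]$,*

$$R_T^*\asymp L\sqrt{T\cdot\min\Big\{T,\ 1+\frac{\ell\wedge n}{r}\Big\}}.\tag{3}$$

*The upper bound is attained by a deterministic strategy. It holds on every connected graph, with $\Delta$ in place of $n$.*

**Theorem 2.** *Let $H=M/r^{1+\nu}$ and $\Gamma=\sum_{m=1}^Tm^{-1-\nu}$. There is a deterministic translation-invariant strategy $\gamma$ such that, on every connected graph and for all $\varphi\in\Phi_\nu(M)$ and $f^T$,*

$$R_T(\gamma,\varphi,f^T)\lesssim L\sqrt{T(1+\ell/r)}+H\sqrt\Gamma.$$

*On a chain with $n\ge\ell\vee10r$, every translation-invariant strategy satisfies*

$$\sup_{\varphi\in\Phi_\nu(M),\,f^T}R_T(\gamma,\varphi,f^T)\gtrsim L\sqrt{T(1+\ell/r)}+H.$$

For $n\ge\ell$, formula (3) reads

$$R_T^*\asymp\min\Big\{LT,\ L\sqrt T+\big(MT(L/r)^{1+\nu}\big)^{1/(2+\nu)}\Big\}.$$

The cases $\nu=0$ and $\nu=1$ are the rates in the abstract. Their lower bounds are attained by the total variation penalty and the quadratic disagreement penalty, respectively.

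The condition $\ell\le r$ is equivalent to $r\ge r_*$, where

$$r_*=\big(M/(LT^{\nu/2})\big)^{1/(1+\nu)}.$$

Along any sequence of chain problems with $T\to\infty$, the centralized order $L\sqrt T$ is therefore attainable if and only if $r\gtrsim r_*\wedge n$. For the class of [1], this necessary and sufficient radius is $(M/L)\wedge n$.

For fixed $\nu>0$ we have $\Gamma\le1+1/\nu$, so the bounds in Theorem 2 match. For $\nu=0$ we have $\Gamma\le1+\ln T$, and they match once $T\ge\Gamma M/(Lr)$. We do not know whether the factor $\sqrt\Gamma$ is needed at shorter horizons. Our strategies use the values of $L,M,\nu,T$ and rely on exact observation of decisions.

Sections IV and V construct the strategy, and Sections VI and VII prove the theorems.

## IV. The proposed solution

We start from the centralized proximal subgradient method [4]. From a point $w\in\mathsf U$ with subgradient $g$, it forms the target $v=w-g/\mu$ and moves to

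$$\Pi(v)=\arg\min_{x\in\mathsf U}\Big\{\varphi(x)+\frac\mu2\|x-v\|^2\Big\}.$$

Its analysis consists of two inequalities, valid for $u\in\mathsf U$ and $\|g\|\le L$:

$$\frac\mu2\|w-g/\mu-u\|^2\le\frac\mu2\|w-u\|^2-\langle g,w-u\rangle+\frac{L^2}{2\mu},\tag{4}$$

$$\varphi(\Pi(v))-\varphi(u)+\frac\mu2\|\Pi(v)-u\|^2\le\frac\mu2\|v-u\|^2.\tag{5}$$

The first follows by expanding the square, and the second from strong convexity.

The target is locally computable, but $\Pi(v)$ is not. We replace $\Pi$ by an accelerated iteration whose state is kept when the target changes. Its outputs will satisfy (5) up to terms that telescope over time and a small smoothing error.

Rounds are grouped into *epochs* of two. Each epoch makes one call to a procedure named *Local Accelerated Tracking* (LAT):

$$(x^-,x,z)\leftarrow\mathrm{LAT}(x,z;\,A,c,s,\mu,v).$$

The team plays $x^-$ and then $x$. Together, these two decisions reveal the auxiliary variable $z$, so no messages are needed. The parameter $A$ is the weight given to the past, $c$ is the weight withdrawn for each decision played, and $s$ is a smoothing scale. The procedure also uses a global constant $\beta$.

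Choose

$$d=\lceil\ell/r\rceil,\qquad s=(\ell rT)^{-1/2},\qquad\beta\ge48L\sqrt{Td},\qquad\mu=\beta/d.\tag{6}$$

By (2), these choices satisfy

$$Ms^\nu=L\ell,\qquad Ms^{\nu-1}\le r^2d\,L\sqrt{Td},\qquad Ms^{1+\nu}\le L\sqrt{d/T}.\tag{7}$$

> **Main loop under $r$-local information**
>
> Given $x,z\in\mathsf U$, set $v=x$. In each epoch, with rounds $t$ and $t+1$:
>
> 1. $(x^-,x,z)\leftarrow\mathrm{LAT}(x,z;\,d,1,s,\mu,v)$, playing $u_t=x^-$ and $u_{t+1}=x$.
> 2. $v\leftarrow\frac12\sum_{\tau=t}^{t+1}\big(u_\tau-g_\tau(u_\tau)/\mu\big)$.

For Theorem 1, the loop starts at a minimizer of $\varphi$. For Theorem 2, it is preceded by a local warm-up. Networks of small diameter are handled separately in Section VI-B.

## V. Local accelerated tracking: construction and analysis

Let $\varphi^s$ be the regularizer with terms $\varphi_e^s(p)=\mathbb E\,\varphi_e(p+sZ)$, where $Z$ is standard Gaussian in $\mathbb R^2$. Lemma A.1 in the Appendix collects its properties.

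Let $A\ge0$, $0\le c\le1\wedge(A+\frac12)$, $\mu\ge0$ and $s,\beta>0$. Put $k=r\vee2$ and

$$a_j=\frac{4j}{k(k+1)},\qquad\alpha_j=a_1+\dots+a_j=\frac{2j(j+1)}{k(k+1)}.$$

Define $B_j=A+\alpha_{j-1}$ for $1\le j<k$, and $B_k=A+\alpha_{k-1}-c$. Since $\alpha_{k-1}\ge2/3$, all $B_j$ are nonnegative. Hence $\theta_j=a_j/(B_j+a_j)$ lies in $(0,1]$.

> **Local Accelerated Tracking (LAT)**
>
> Input: $x^0,z^0\in\mathsf U$; parameters $A,c,s,\mu$; target $v\in\mathbb R^n$.
>
> For $j=1,\dots,k$:
>
> $$\begin{aligned}y^j&=(1-\theta_j)x^{j-1}+\theta_jz^{j-1},\\ z^j&=\operatorname{clip}\left(\frac{\beta z^{j-1}+a_j\mu v-a_j\nabla\varphi^s(y^j)}{\beta+a_j\mu}\right),\\ x^j&=(1-\theta_j)x^{j-1}+\theta_jz^j.\end{aligned}$$
>
> Output: $(x^{k-1},x^k,z^k)$.

All iterates lie in $\mathsf U$.

**Lemma 1.** *Suppose that, at the start of an epoch, each agent knows $x^0,z^0$ within distance $r$ and $v$ within distance $r-1$. Then the team can play $x^{k-1}$ and $x^k$ in the two rounds, with agent $i$ using only the regularizers on $E_i$. Afterwards, each agent knows $x^k,z^k$ within distance $r$.*

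*Proof.* A step at a vertex requires only the target there, the regularizers on its edges, and the previous iterates within distance one. Moreover,

$$z^j=x^{j-1}+(x^j-x^{j-1})/\theta_j.\tag{8}$$

If $r\ge2$, then $k=r$. By induction on $j$, each agent can compute step $j$ at every vertex within distance $r-j$, which gives both of its decisions.

If $r=1$, then $k=2$. Each agent computes and plays its coordinate of $x^1$. It then observes $x^1$ at its neighbors, recovers $z^1$ there by (8), and computes its coordinate of $x^2$.

In either case, $x^{k-1}$ and $x^k$ are observed within distance $r$, and (8) gives $z^k$ there. □

After an epoch, each agent can also compute the new target within distance $r-1$. So the main loop respects Definition 1, provided its initial state is known within distance $r$.

### A. Analysis of LAT performance

The next result is the amortized form of (5).

**Theorem 3.** *Assume that*

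$$48Ms^{\nu-1}\le\beta r^2(A+1).\tag{9}$$

*Fix $u\in\mathsf U$ and put $F(x)=\varphi^s(x)-\varphi(u)+\frac\mu2\|x-u\|^2$. Then*

$$\begin{aligned}&(A+2-2c)F(x^k)+c\,[F(x^{k-1})+F(x^k)]+\frac\beta2\|z^k-u\|^2\\&\qquad\le AF(x^0)+\frac\beta2\|z^0-u\|^2+\mu\|v-u\|^2+8Ms^{1+\nu}.\end{aligned}\tag{10}$$

*Proof.* By Lemma A.1, $\varphi^s$ is $\Lambda$-smooth with $\Lambda=3Ms^{\nu-1}$. We first check that

$$\frac{\Lambda a_j^2}{B_j+a_j}\le\beta\qquad(j\in[k]).\tag{11}$$

For $j<k$, the bounds $a_j^2\le8\alpha_j/k^2$ and $\alpha_j\le2$ give $a_j^2/(A+\alpha_j)\le16/(k^2(A+2))$. For $j=k$, we have $a_k^2\le16/k^2$ and $B_k+a_k=A+2-c\ge A+1$. Thus (9) implies (11).

Now fix a step. Write $a,B,\theta,y$ for its quantities, $(x,z)$ for the old iterates, and $(x',z')$ for the new ones. Let $G=\nabla\varphi^s(y)$. We have $x'-y=\theta(z'-z)$ and $(B+a)x'=Bx+az'$. Smoothness, (11) and convexity give

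$$\begin{aligned}(B+a)\varphi^s(x')&\le B[\varphi^s(y)+\langle G,x-y\rangle]+a[\varphi^s(y)+\langle G,z'-y\rangle]+\frac\beta2\|z'-z\|^2\\&\le B\varphi^s(x)+a\varphi^s(u)+a\langle G,z'-u\rangle+\frac\beta2\|z'-z\|^2.\end{aligned}$$

The point $z'$ minimizes over $\mathsf U$ the function

$$w\mapsto a\langle G,w\rangle+\frac{a\mu}2\|w-v\|^2+\frac\beta2\|w-z\|^2,$$

which is $(\beta+a\mu)$-strongly convex. Comparing with $u$ and dropping $\frac{a\mu}2\|z'-v\|^2\ge0$, we get

$$a\langle G,z'-u\rangle+\frac\beta2\|z'-z\|^2\le\frac{a\mu}2\|v-u\|^2+\frac\beta2\|z-u\|^2-\frac{\beta+a\mu}2\|z'-u\|^2.$$

Convexity also gives $(B+a)\|x'-u\|^2\le B\|x-u\|^2+a\|z'-u\|^2$. Combining these three estimates with $\varphi^s(u)-\varphi(u)\le4Ms^{1+\nu}$ yields

$$(B+a)F(x')+\frac\beta2\|z'-u\|^2\le BF(x)+\frac\beta2\|z-u\|^2+a\Big(\frac\mu2\|v-u\|^2+4Ms^{1+\nu}\Big).$$

Sum this over $j$. We have $\sum_ja_j=2$, $B_1=A$ and $B_k+a_k=A+2-c$. The difference $B_j+a_j-B_{j+1}$ is zero for $j<k-1$ and equals $c$ for $j=k-1$. The sum is therefore (10). □

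## VI. Proof of Theorem 1

Let $u^*$ be a best decision in hindsight, and let $u^\circ$ minimize $\varphi$ over $\mathsf U$. Call

$$f_t(u_t)+\varphi(u_t)-f_t(u^*)-\varphi(u^*)$$

the *excess* of round $t$. By (1), each $f_t$ varies by at most $\sqrt2L$ on $\mathsf U$. This has two consequences.

First, always playing $u^\circ$ has regret at most $\sqrt2LT$.

Second, the optimality of $u^*$ gives $\varphi(u^*)\le\varphi(u^\circ)+\sqrt2L$. We may therefore complete a final epoch or block with fictitious rounds in which $f_t=0$. Each such round lowers the total excess by at most $\sqrt2L$.

### A. Regret of the main loop

Run the main loop for $K\le T$ epochs. Let $x_{\rm in}$ and $x_{\rm out}$ be the initial and final values of $x$, and let $v_m$ be the target in epoch $m$. Condition (9) holds with $A=d$, by (6) and (7). Summing (10) with $c=1$ and $u=u^*$ gives

$$\sum_tF(u_t)\le d\,[F(x_{\rm in})-F(x_{\rm out})]+\beta+\mu\sum_{m=1}^K\|v_m-u^*\|^2+8KMs^{1+\nu}.\tag{12}$$

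By convexity of the squared norm, (4) and (1),

$$\mu\|v_{m+1}-u^*\|^2\le\sum_{t\text{ in epoch }m}\Big[\frac\mu2\|u_t-u^*\|^2-f_t(u_t)+f_t(u^*)+\frac{L^2}{2\mu}\Big].\tag{13}$$

Add the nonnegative term $\mu\|v_{K+1}-u^*\|^2$ to the right side of (12), and apply (13) for $m=1,\dots,K$. The terms $\frac\mu2\|u_t-u^*\|^2$ cancel against those in $F(u_t)$. For the remaining boundary terms, we have $\mu\|v_1-u^*\|^2\le2\beta$ and

$$d\,[F(x_{\rm in})-F(x_{\rm out})]\le d\,[\varphi^s(x_{\rm in})-\varphi(u^\circ)]+\beta.$$

Finally, $\varphi\le\varphi^s$, and (6)–(7) give $8KMs^{1+\nu}+KL^2/\mu\le\beta$. Hence

$$\text{total excess of the main loop}\ \le\ d\,[\varphi^s(x_{\rm in})-\varphi(u^\circ)]+5\beta.\tag{14}$$

Suppose that $d\le T$. Start at $x=z=u^\circ$, with $\beta=48L\sqrt{Td}$ and $K=\lceil T/2\rceil$. The first term in (14) is at most $4dMs^{1+\nu}\le4L\sqrt{Td}$. The regret is then $\lesssim L\sqrt{Td}\le L\sqrt{T(1+\ell/r)}$. If $d>T$, always playing $u^\circ$ satisfies the same bound.

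### B. Networks of small diameter

We next obtain regret $\lesssim L\sqrt{Tb}$, where $b=\lceil\Delta/r\rceil$. We may assume $b\le T$, since otherwise it suffices to play $u^\circ$. Here, and only here, the agents encode data in small perturbations of their decisions.

Divide time into $Q=\lceil T/b\rceil$ blocks of length $b$. Block $j$ has a nominal decision $\bar u_j$ known to everyone, with $\bar u_1=\bar u_2=u^\circ$. At the end of block $j$, each agent knows its own coordinate of the block average of $g_t(\bar u_j)$. This number lies in $[-L,L]$, and the agent rounds it toward zero to a multiple of $\varepsilon\in(0,\frac12)$. The resulting vector $\hat g_j$ has norm at most $L$.

In each round of block $j+1$, every agent announces the list of coordinates of $\hat g_j$ that it knows. There are finitely many possible lists, so each can be assigned a distinct number in $(0,\varepsilon]$. The agent shifts its nominal decision by that number toward a farthest endpoint of $[0,1]$. Every agent within distance $r$ can decode the shift.

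Since $rb\ge\Delta$, everyone knows $\hat g_j$ by the end of block $j+1$ and can compute

$$\bar u_{j+2}=\Pi(\bar u_j-\hat g_j/\mu),\qquad\text{where now }\mu=L\sqrt Q/2.$$

This interleaves two copies of the centralized method, as in [11]. Because $\bar u_1$ and $\bar u_2$ minimize $\varphi$, we have $\sum_{j\le Q}\varphi(\bar u_j)\le\sum_{j\le Q}\varphi(\bar u_{j+2})$. Summing (4) and (5) therefore gives

$$\sum_{j=1}^Q\big[\langle\hat g_j,\bar u_j-u^*\rangle+\varphi(\bar u_j)-\varphi(u^*)\big]\le2\mu+\frac{QL^2}{2\mu}=2L\sqrt Q.$$

The costs are Lipschitz and $\varphi$ is uniformly continuous on $\mathsf U$. So $\varepsilon$ can be chosen, independently of $f^T$, to make the total effect of rounding and shifts at most $L$. By (1), the regret is at most $2bL\sqrt Q+\sqrt2Lb+L\lesssim L\sqrt{Tb}$.

Choosing the best of this strategy, the main loop, and the constant decision $u^\circ$ proves the upper bound.

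### C. The unavoidable loss due to decentralization

On the chain, take

$$\varphi_i(x,y)=\rho(x-y),\qquad\rho(w)=\frac M8|w|^{1+\nu}.\tag{15}$$

This regularizer belongs to $\Phi_\nu(M)$. For $\nu=0$ this is immediate, and for $\nu>0$ it follows from $|\rho'(w)-\rho'(w')|\le\frac M2|w-w'|^\nu$. It is nonnegative and vanishes at the constant vectors $\mathbf 0$ and $\mathbf 1$.

We draw the costs at random and bound the average regret from below. We use Khintchine's inequality with the constant of [18]: a sum of $Q$ independent fair signs has mean absolute value at least $\sqrt{Q/2}$. Put

$$D=\min\Big\{T,\ 1+\frac{\ell\wedge n}r\Big\},\qquad b=\Big\lfloor\min\Big\{T,\ \frac\ell{256r},\ \frac n{3r}\Big\}\Big\rfloor.$$

*Case $b=0$.* Here $D\le257$. Let $f_{i,t}(x,y)=L\sigma_tx$ for all $i$, with independent fair signs $\sigma_t$. Every strategy has nonnegative expected cost. The better of $\mathbf 0$ and $\mathbf 1$ has expected cost at most $-\frac{n-1}{2n}L\sqrt{T/2}$. The regret is therefore $\gtrsim L\sqrt{TD}$.

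*Case $b\ge1$.* Here $b\ge D/1024$. Let $h=rb$ and form $J=\lfloor n/(3h)\rfloor\ge n/(6h)$ disjoint cells of $3h$ consecutive agents. In each cell, call the first $h$ agents *loaded* and call the agent in position $2h$ the *reference*. Every reference is at distance at least $h$ from every loaded agent.

Form $Q=\lfloor T/b\rfloor\ge T/(2b)$ time blocks of length $b$. Let $\sigma_t$ be constant on each block, with independent fair signs across blocks, and zero in any leftover rounds. Set $f_{i,t}(x,y)=L\sigma_tx$ for loaded $i$, and $f_{i,t}=0$ otherwise.

Consider a block starting in round $t_0$. No decision in that round depends on the block's sign. By induction on $\tau$, the sign can affect decisions in round $t_0+\tau$ only within distance $r\tau$ of the loaded agents. Since $r(b-1)<h$, every reference satisfies

$$\mathbb E[\sigma_t\,u_{{\rm ref},t}]=0\qquad\text{for all }t.\tag{16}$$

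The loaded agents do learn the sign, but the regularizer limits how much they can gain by moving away from the reference. To quantify this, we claim that

$$\rho(w)-Lh|w|\ge-Lhs\qquad\text{for all }w,$$

with $s$ as in (6). For $|w|\le s$ this is clear. For $|w|>s$, (7) gives $\rho(w)\ge L\ell|w|/8\ge Lh|w|$.

Fix a cell and a round, and let $w_1,\dots,w_{2h-1}$ be the differences of the decisions across the cell's first $2h-1$ edges. Each loaded decision differs from the reference decision by at most $\sum_j|w_j|$. Before division by $n$, the cost of the cell is thus at least

$$Lh\sigma_tu_{{\rm ref},t}+\sum_j\big[\rho(w_j)-Lh|w_j|\big]\ge Lh\sigma_tu_{{\rm ref},t}-2Lh^2s.$$

All other edges have nonnegative cost. By (16), the team's expected total cost is at least $-(JhL/n)\cdot2hsT$. Since $h\le\ell/256$,

$$hsT=\sqrt{Tb}\,\sqrt{h/\ell}\le\sqrt{Tb}/16.$$

On the other hand, the better of $\mathbf 0$ and $\mathbf 1$ has expected cost at most

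$$-\frac{JhL}n\cdot\frac b2\sqrt{Q/2}\le-\frac{JhL}n\cdot\frac{\sqrt{Tb}}4.$$

The average regret is therefore at least

$$\frac{JhL}n\cdot\frac{\sqrt{Tb}}8\ge\frac{L\sqrt{Tb}}{48}\gtrsim L\sqrt{TD}.$$

This completes the proof of Theorem 1. □

## VII. Proof of Theorem 2

### A. A local warm-up

Take $d,s$ as in (6) and set

$$\beta=48\big(L\sqrt{Td}+H\sqrt\Gamma\big),\qquad s_m=s\vee\frac1{rm\sqrt\Gamma},\qquad m_0=d\wedge\lceil T/2\rceil.$$

Start at $x=z=\mathbf 0$. In epoch $m=1,\dots,m_0$, call

$$\mathrm{LAT}(x,z;\ m-1,\ \tfrac12,\ s_m,\ 0,\ \mathbf 0)$$

and play its two decisions. If rounds remain, run the main loop from the resulting state. By Lemma 1, this strategy is $r$-local and translation-invariant.

Condition (9) holds throughout the warm-up, because

$$Ms_m^{\nu-1}\le Hr^2(m\sqrt\Gamma)^{1-\nu}\le Hr^2m\sqrt\Gamma.$$

By (7) and $\Gamma\ge1$, the smoothing errors satisfy

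$$8M\sum_{m\le m_0}s_m^{1+\nu}\le8L\sqrt{Td}+8H\,\Gamma^{1-(1+\nu)/2}\le\beta/6.$$

Apply (10) with $u=u^\circ$. In epoch $m$, the function $F$ is $F_m=\varphi^{s_m}-\varphi(u^\circ)$, and its weight grows from $m-1$ to $m$. By Lemma A.1, the $F_m$ are nonnegative on $\mathsf U$ and nonincreasing in $m$. The inequalities therefore telescope. If $x$ is the state after the warm-up, then

$$m_0F_{m_0}(x)+\frac12\sum_{t\le2m_0}[\varphi(u_t)-\varphi(u^\circ)]\le2\beta.\tag{17}$$

Since $m_0\le\sqrt{Td}$, the excess of the warm-up is at most $4\beta+2\sqrt2Lm_0\le5\beta$.

If the main loop is reached, then $m_0=d$. Since $s\le s_d$, (17) gives $d[\varphi^s(x)-\varphi(u^\circ)]\le2\beta$. By (14), the main loop then adds at most $7\beta$. Allowing for one fictitious round, the regret is at most $13\beta$, which proves the upper bound.

### B. Necessity of the start-up cost

Let $h=2r+3\le5r$, and cut the chain into segments of $h$ agents, the last possibly shorter. Draw a fair bit $\xi$. Let $u^\xi$ equal $\xi$ on odd segments and $1-\xi$ on even ones. With $\rho$ as in (15), take $f_t=0$ and

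$$\varphi_i(x,y)=\rho\big(x-y-u^\xi_i+u^\xi_{i+1}\big).$$

Then $\varphi\in\Phi_\nu(M)$, $\varphi\ge0$ and $\varphi(u^\xi)=0$. The regret is thus at least the expected cost of the first round.

The middle agent of a full segment sees only edges inside that segment, and their regularizers do not depend on $\xi$. Let $\eta$ be the team's first decision minus $u^\xi$. At every such middle agent, $\mathbb E|\eta_i|=\frac12$. For the middle agents $i,j$ of two adjacent full segments, we have $\eta_i\eta_j\le0$, so $\mathbb E|\eta_i-\eta_j|=1$.

By Jensen's inequality, the $h$ edges between $i$ and $j$ have total expected cost at least $h\rho(1/h)=M/(8h^\nu)$. Since $n\ge2h$, there are at least $n/(4h)$ disjoint pairs of adjacent full segments. The average regret is therefore at least $M/(32h^{1+\nu})\ge H/800$.

It remains to obtain the other term. If $\ell/r\le T$, Theorem 1 and $n\ge\ell$ give regret $\gtrsim L\sqrt{T(1+\ell/r)}$. If $\ell/r>T$, then (7) gives

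$$H=L\,\frac\ell r\Big(\frac{T\ell}r\Big)^{\nu/2}\ge L\,\frac\ell r\gtrsim L\sqrt{T(1+\ell/r)},$$

so the bound just proved suffices. □

## Appendix

**Lemma A.1.** *Let $\varphi\in\Phi_\nu(M)$ and $s>0$. Then $\varphi^s$ is convex, differentiable and pointwise nondecreasing in $s$, and*

$$\varphi\le\varphi^s\le\varphi+4Ms^{1+\nu}.$$

*Its gradient at $y$ is obtained by applying $S$ to the vectors $\nabla\varphi_e^s(y_e)$. It is $\Lambda$-smooth with $\Lambda=3Ms^{\nu-1}$, meaning that*

$$\varphi^s(x)\le\varphi^s(y)+\langle\nabla\varphi^s(y),x-y\rangle+\frac\Lambda2\|x-y\|^2.$$

*Proof.* By Section II-B, it suffices to prove each property for a single edge and then sum. Let $\psi=\varphi_e$, and let $\nabla\psi$ denote its least-norm subgradient. For every $\nu\in[0,1]$ and $p\ne q$,

$$|\nabla\psi(p)-\nabla\psi(q)|\le2M|p-q|^\nu.$$

The Gaussian average $\psi^s$ is convex and infinitely differentiable. The map $s\mapsto\mathbb E\psi(p+sZ)$ is convex and even on $\mathbb R$, hence nondecreasing on $[0,\infty)$. In particular, $\psi\le\psi^s$. Convexity and $\mathbb EZ=0$ give

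$$\psi^s(p)-\psi(p)\le s\,\mathbb E\big[(\nabla\psi(p+sZ)-\nabla\psi(p))\cdot Z\big]\le2Ms^{1+\nu}\,\mathbb E|Z|^{1+\nu}\le4Ms^{1+\nu}.$$

Finally, $\nabla\psi^s(p)=\mathbb E\nabla\psi(p+sZ)$. Differentiating the Gaussian density shows that, for any unit vector $w$,

$$\begin{aligned}w\cdot\nabla^2\psi^s(p)w&=s^{-1}\,\mathbb E\Big[\big((\nabla\psi(p+sZ)-\nabla\psi(p))\cdot w\big)(Z\cdot w)\Big]\\&\le2Ms^{\nu-1}\big(\mathbb E|Z|^{2\nu}\big)^{1/2}\le3Ms^{\nu-1},\end{aligned}$$

by Cauchy–Schwarz and $\mathbb E|Z|^{2\nu}\le2$. □

## References

[1] M. Raginsky, N. Kiarashi, and R. Willett, "Decentralized online convex programming with local information," in *Proc. American Control Conf.*, 2011.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003, pp. 928–936.

[3] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Machine Learn. Res.*, vol. 11, pp. 2543–2596, 2010.

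[4] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *Proc. COLT*, 2010.

[5] P. Rusmevichientong and B. Van Roy, "Decentralized decision-making in a large team with local information," *Games and Economic Behavior*, vol. 43, no. 2, pp. 266–295, 2003.

[6] S. Lee, A. Nedić, and M. Raginsky, "Coordinate dual averaging for decentralized online optimization with nonseparable global objectives," arXiv:1508.07933.

[7] Y. Lin, J. Gan, G. Qu, Y. Kanoria, and A. Wierman, "Decentralized online convex optimization in networked systems," arXiv:2207.05950.

[8] N. Bhuyan, D. Mukherjee, and A. Wierman, "Optimal decentralized smoothed online convex optimization," arXiv:2411.08355.

[9] Y. Wan, T. Wei, M. Song, and L. Zhang, "Nearly optimal regret for decentralized online convex optimization," in *Proc. COLT*, 2024, pp. 4862–4888.

[10] S. Yang, W. Yang, W. Jiang, Y. Wan, and L. Zhang, "Optimal regret for communication-efficient decentralized online learning," arXiv:2610.38334.

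[11] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inform. Theory*, vol. 48, no. 7, 2002.

[12] A. Ajalloeian, A. Simonetto, and E. Dall'Anese, "Inexact online proximal-gradient method for time-varying convex optimization," arXiv:1910.02018.

[13] Y. Nesterov, "Smooth minimization of non-smooth functions," *Math. Program.*, vol. 103, 2005.

[14] J. Duchi, P. Bartlett, and M. Wainwright, "Randomized smoothing for stochastic optimization," *SIAM J. Optim.*, vol. 22, no. 2, 2012.

[15] A. Auslender and M. Teboulle, "Interior gradient and proximal methods for convex and conic optimization," *SIAM J. Optim.*, vol. 16, no. 3, 2006.

[16] G. Lan and Y. Ouyang, "Accelerated gradient sliding for structured convex optimization," arXiv:1609.04905.

[17] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, no. 1, 1968.

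[18] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.
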